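# Recovering the Layers of a Multilayer Latent Space Network from Its Aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recorded networks are unions of several relations: the data show that two entities are linked, but not how. Such aggregation is commonly thought to destroy layer-specific information. We show that, under the multilayer latent space model of Zhang, Xue and Zhu (2020), the parameters of every layer can be recovered from the union alone. For almost every parameter value, the distribution of the aggregated binary network identifies them when the number of node pairs exceeds the number of free parameters, and fails to do so when it is smaller. With $n$ nodes and a fixed latent dimension, this allows about $n/2$ hidden layers. For a fixed number of layers, one aggregated network of average degree $d$ suffices to estimate the logits of every layer with mean squared error $O(1/d)$. This order cannot be improved even when all layers are observed. A polynomial-time algorithm attains it from any starting point, and the number of hidden layers can be selected consistently.

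## 1. Introduction

A tie between two people may come from work, kinship or friendship. Multilayer networks describe such systems by assigning one network to each type of relation. Often, however, the type is never recorded. A contact list, for example, is the union of several layers, and the analyst does not know how many there are.

Zhang, Xue and Zhu (2020) introduced a latent space model in which each node has one latent vector common to all layers and a separate degree parameter in each layer. They motivated it by the concern that aggregation can erase what is particular to each layer, and they proved error bounds for the case where every layer is observed. This leaves a basic question unanswered: how much does aggregation erase? If layers with linear links are summed, their connection matrices enter the mean only through their sum. We show that the logistic model behaves very differently.

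This paper makes two contributions. The first concerns identifiability. The aggregated network has one edge probability for each pair of nodes, so it cannot identify more parameters than there are pairs. We prove that this is the only obstruction: one pair more than the number of parameters gives global identifiability, for almost every parameter value. The result is exact in finite samples and allows any number of layers.

The second contribution concerns estimation. For a fixed number of layers, a single aggregated network yields error bounds of the same order in $n$ as those that Zhang, Xue and Zhu (2020) obtain from all the layers. Our bounds also cover sparse networks and are attained in polynomial time. They require no labeled edges and no nodes that belong to only one layer.

Section 3 presents the model, the identifiability theorem and the algorithm. Section 4 gives the error bounds. All proofs are in the Supplementary Material.

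## 2. Related Work

Latent space models go back to Hoff et al. (2002), and Ma et al. (2020) developed their fixed-effect theory for a single network. For multiple networks, the results of Zhang, Xue and Zhu (2020) were followed by models with shared and individual latent vectors (MacDonald et al., 2022), sharper rates for count data (He et al., 2025), and distributional theory (Liu et al., 2026; Xie & Huang, 2026). Park & Arroyo (2026) study identifiability of mixed memberships in heterogeneous layers. All of this multilayer work assumes that the layer of each edge is known.

Recovering layers from an aggregate has been studied in network science. The closest work in aim is Vallès-Català et al. (2016), who fit unions and intersections of stochastic block models to a single network. Lacasa et al. (2018) detect hidden layers from the trajectory of a random walk. Kaiser et al. (2023) reconstruct layers from the aggregate together with partial observations of the layers. We are not aware of an earlier identifiability threshold or convergence rate for latent space layers based on their union.

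When the latent vectors are removed, the sparse limit of the aggregated model is the link community model of Ball et al. (2011). Low-rank models of this kind have a rotational ambiguity, which is usually resolved by assuming pure nodes (e.g., Zhang, Levina and Zhu, 2020). The aggregate can also be treated as an analytic graphon. Spectral thresholding then estimates its edge probabilities at the parametric rate up to logarithmic factors (Xu, 2018), but does not separate the layers.

Our proofs borrow several ideas. The main tool is the functional transcendence theorem of Ax (1971). Comparing two solutions through linear dependencies among Jacobian rows comes from rigidity theory (Connelly, 2005). Reading off hidden units from complex singularities comes from work on neural networks (Fefferman, 1994). We also use the dimension count of Sontag (2002), and our iteration is related to singular value projection (Jain et al., 2010).

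## 3. Model and Estimation

There are $n$ nodes, $R\ge1$ layers and $N=n(n-1)/2$ node pairs. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm.

### 3.1. Aggregated Latent Space Model

Node $i$ has degree parameters $\alpha_i^{(1)},\dots,\alpha_i^{(R)}$ and a latent vector $U_i\in\mathbb R^k$, where $k\ge1$. We collect these in $x_i\in\mathbb R^{R+k}$. Layer $r$ has a symmetric connection matrix $\Lambda^{(r)}\in\mathbb R^{k\times k}$. The edges $A^{(r)}_{ij}$, $i<j$, are independent Bernoulli variables with means $P^{(r)}_{ij}$, where

$$\operatorname{logit}P^{(r)}_{ij}=\log\rho+\Theta^{(r)}_{ij},\qquad \Theta^{(r)}_{ij}=\alpha^{(r)}_i+\alpha^{(r)}_j+U_i^\top\Lambda^{(r)}U_j. \tag{1}$$

This is the model of Zhang, Xue and Zhu (2020), with a sparsity level $\rho\in(0,1]$ separated from the degree parameters. We treat $\rho$ as known. Only its order matters, since a constant factor can be absorbed into $\alpha$. We refer to the $\Theta^{(r)}_{ij}$ as logits.

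We observe only $\bar A_{ij}=\max_r A^{(r)}_{ij}$, whose mean $\bar P_{ij}$ satisfies

$$\frac1{1-\bar P_{ij}}=\prod_{r=1}^R\big(1+\rho e^{\Theta^{(r)}_{ij}}\big). \tag{2}$$

Write $\theta=(x_1,\dots,x_n,\Lambda)\in\mathbb R^p$ for the full parameter. Let $K(\theta)$ be the $n\times n$ matrix with entries $K(x_i,x_j;\Lambda)=\bar P_{ij}/\rho$, with the diagonal defined by the same formula.

For an invertible $G\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$, the *reparametrization*

$$U_i\mapsto G(U_i-b),\quad \Lambda^{(r)}\mapsto G^{-\top}\Lambda^{(r)}G^{-1},\quad \alpha_i^{(r)}\mapsto\alpha_i^{(r)}+b^\top\Lambda^{(r)}(U_i-b/2) \tag{3}$$

preserves all logits. Two parameters are *equivalent* if they differ by a reparametrization and one permutation of the layers. The number of free parameters is therefore

$$D=p-k(k+1)=nR+\frac{Rk(k+1)}2+k(n-k-1).$$

**Theorem 1 (Identifiability threshold).** *Let $n\ge2k+4$. The following hold for Lebesgue-almost every $\theta$.*

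*(a) If $N>D$, every $\theta'\in\mathbb R^p$ that gives the same distribution of $\bar A$ is equivalent to $\theta$.*

*(b) If $N=D$, the same is true for all $\theta'$ in a neighborhood of $\theta$.*

*(c) If $N<D$, uncountably many inequivalent parameters give the same distribution of $\bar A$.*

Part (a) applies whenever

$$R<\frac{n(n-1)/2-k(n-k-1)}{n+k(k+1)/2}.$$

For example, with $n=99$ and $k=3$, up to 43 hidden layers are identifiable, and 44 are not. All our positive results also apply when the counts $\sum_rA^{(r)}_{ij}$ are observed, since the counts determine $\bar A$.

### 3.2. Parameter Estimation

Fix $B>0$, and let $\mathcal F$ be the set of parameters whose entries lie in $[-B,B]$. One estimator maximizes the likelihood of $\bar A$ over $\mathcal F$. This problem is not concave, so we also give an algorithm with a global guarantee.

Let $\bar K$ be a constant that bounds the entries of $K(\theta)$ on $\mathcal F$. Set to zero the rows and columns of $\bar A$ belonging to nodes of degree above $15\bar Kn\rho$, divide by $\rho$, and call the result $Y$. Let $\mathrm{SVD}_q$ denote a best rank-$q$ approximation. Grid points refer to a grid of mesh $1/n$ on $[-B,B]$ in each coordinate.

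**Algorithm 1: Residual Thresholding with Anchor Fitting**

**Input:** $Y$; integers $m$ and $q$; any $\theta_0\in\mathcal F$.

**For** $t=0,\dots,\lceil\log_2n\rceil-1$:

1. Set $Z=K(\theta_t)+\mathrm{SVD}_q\{Y-K(\theta_t)\}$.
2. For every choice of anchor nodes $i_1,\dots,i_m$, grid points $\zeta_1,\dots,\zeta_m\in\mathbb R^{R+k}$ and a grid value of $\Lambda$, form a candidate parameter. It consists of $\Lambda$ and, for each node $i$, a grid point $x_i$ minimizing $\sum_l\{K(x_i,\zeta_l;\Lambda)-Z_{i,i_l}\}^2$.
3. Let $\theta_{t+1}$ be a candidate minimizing $\|K(\theta)-Z\|_F$.

**Output:** the last iterate $\widehat\theta$.

For fixed $R$, $k$ and $m$, the running time is polynomial in $n$. The matrix $K(\theta)$ is generally not of low rank, so thresholding $Y$ once at a constant rank would leave a bias. Thresholding the residual removes this bias geometrically.

## 4. Theoretical Results

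We first specify the true parameters under consideration.

**Definition 1 (Regular parameters).** *Fix $\kappa>0$. The true parameter $\theta_\star\in\mathcal F$ is regular if:*

*C1. The vectors $x_{\star i}$ are i.i.d., and their law dominates $\kappa$ times Lebesgue measure on some ball of radius $\kappa$ in $\mathbb R^{R+k}$.*

*C2. The connection matrices are nonrandom, with $\sigma_{\min}(\Lambda_\star^{(r)})\ge\kappa$ for all $r$ and $\|\Lambda^{(r)}_\star-\Lambda_\star^{(s)}\|\ge\kappa$ for all $r\ne s$.*

Condition C1 says that a node's activity in one layer is not determined by its other parameters. Condition C2 says that the layers use the latent space in different ways.

Throughout, $c$ and $C$ are positive constants that depend on $R,k,B,\kappa$ and the tuning constants, but not on $n$ or $\rho$. Define

$$\operatorname{dist}^2(\theta,\theta')=n\sum_i|x_i-x_i'|^2+n^2\sum_r\|\Lambda^{(r)}-\Lambda'^{(r)}\|_F^2 .$$

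Our next result shows that aggregation can be inverted stably, over the whole parameter space.

**Theorem 2.** *Let $\theta_\star$ be regular. With probability at least $1-Ce^{-cn}$, every $\theta\in\mathcal F$ is equivalent to some $\widetilde\theta$, with entries bounded by $C$, such that*

$$\operatorname{dist}(\widetilde\theta,\theta_\star)\le C\|K(\theta)-K(\theta_\star)\|_F. \tag{4}$$

*On the same event, every $\theta\in\mathcal F$ satisfies*

$$\|K(\theta)-K(\theta_\star)\|_*\le C\|K(\theta)-K(\theta_\star)\|_F. \tag{5}$$

By (4), a parameter that fits the aggregate also fits each layer. By (5), the fitting error behaves like a matrix of bounded rank. Together they give the rate.

**Theorem 3.** *Let $\theta_\star$ be regular and $n\rho\ge1$. There are constants $m$ and $q$ such that, with probability at least $1-C/n$, the output of Algorithm 1 satisfies*

$$\min_\pi\frac1{n^2}\sum_{r=1}^R\big\|\widehat\Theta^{(\pi(r))}-\Theta_\star^{(r)}\big\|_F^2\le\frac C{n\rho}, \tag{6}$$

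*where $\pi$ ranges over permutations of the layers. On the same event, some $\widetilde\theta$ equivalent to $\widehat\theta$ satisfies $n^{-2}\operatorname{dist}^2(\widetilde\theta,\theta_\star)\le C/(n\rho)$. If $n\rho\ge\log n$, both statements also hold for the maximum likelihood estimator over $\mathcal F$.*

The average degree has order $n\rho$, so all layers are estimated consistently whenever it diverges, however slowly. For $\rho=1$, the total squared error is $O(n)$ for the logits and $O(1)$ for the latent vectors. For fixed $R$ and $k$, these are the orders in Theorems 1 and 2 of Zhang, Xue and Zhu (2020).

**Remark 1.** *Observing the layers does not improve the order in (6). Suppose $\alpha_i^{(1)}$ is independent of the other coordinates and has a smooth density with finite Fisher information. Reveal all layers and all other parameters. The data then carry information at most $Cn\rho$ about $\alpha_i^{(1)}$. By the van Trees inequality (Gill & Levit, 1995), any estimator of $\Theta^{(1)}_{ij}$ has mean squared error at least $c/(n\rho)$, with $c$ depending on the density.*

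**Remark 2.** *The connection matrices must be distinct for Theorem 3 to hold. Suppose $\Lambda^{(1)}=\Lambda^{(2)}$, and rotate every vector $(e^{\alpha_i^{(1)}},e^{\alpha_i^{(2)}})$ by the same small fixed angle. Under any labeling of the layers, this changes the logits by a constant in mean square. It preserves $\sum_re^{\Theta^{(r)}_{ij}}$, so it changes $\bar P_{ij}$ by only $O(\rho^2)$. The Kullback–Leibler divergence between the two aggregates is $O(n^2\rho^3)$. They are therefore asymptotically indistinguishable when $n\rho=o(n^{1/3})$.*

The number of layers need not be known. Given fixed bounds $\bar R\ge R$ and $\bar k\ge k$, choose $\bar K$ for the largest model and run Algorithm 1 for each $R'\le\bar R$ and $k'\le\bar k$. Accept $(R',k')$ if its output satisfies $\|Y-K(\widehat\theta)\|\le n(n\rho)^{-1/4}$.

**Corollary 1.** *If $\theta_\star$ is regular and $n\rho\to\infty$, the lexicographically smallest accepted pair equals $(R,k)$ with probability tending to one.*

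## 5. Conclusion and Discussion

Under model (1), aggregation generically preserves the parameters of all layers up to the limit set by counting. For a fixed number of layers it also preserves the order of the estimation error. The realized label of an edge remains random, but its conditional probability $P^{(r)}_{ij}/\bar P_{ij}$ can be estimated.

Several questions remain. We have not decided global identifiability when $N=D$. The constants in Section 4, including $q$, come from compactness and are not explicit, so our rates do not cover growing $R$. The exponent in the running time of Algorithm 1 is large, and we have not evaluated the method numerically. A practical algorithm with the same guarantee would be valuable.

# Supplementary Material

## A. Preliminaries

We index node pairs by $e=\{i,j\}$ and also allow $\rho=0$. Put

$$f_\rho(z)=\rho^{-1}\log(1+\rho e^z),\qquad f_0(z)=e^z,\qquad S_e=\sum_rf_\rho(\Theta_e^{(r)}).$$

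Then $K_e=(1-e^{-\rho S_e})/\rho$, with $K_e=S_e$ at $\rho=0$. Hence the maps $S=(S_e)$ and $(K_e)$ have the same level sets, and their Jacobians have the same kernel. Both are smooth in $(\theta,\rho)$ and analytic in $\theta$. We say that $U$ is in *general position* if any $k+1$ of the $U_i$ are affinely independent.

We use Sard's theorem and three standard facts.

- A nonzero analytic function on a connected domain vanishes only on a null set.
- An analytic set is a countable union of analytic submanifolds.
- **(E)** Exponentials of distinct real polynomials without constant term are linearly independent over the polynomials. Indeed, one term dominates along a generic ray.

**Lemma 1.** *Let $n\ge2k+3$, let $U$ be in general position, and let all $\Lambda^{(r)}$ be invertible. Any $\theta'$ with the same off-diagonal logits as $\theta$ is a reparametrization of $\theta$. The kernel of the Jacobian of these logits is the tangent space to the reparametrizations, so the Jacobian has rank $D$.*

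*Proof.* Fix $i$. Take node sets $I,J$ of size $k+2$ with $I\cap J=\{i\}$, and nodes $i_0\in I$ and $j_0\in J$ other than $i$. In each layer, consider the double differences

$$\Theta_{ab}-\Theta_{aj_0}-\Theta_{i_0b}+\Theta_{i_0j_0}=(U_a-U_{i_0})^\top\Lambda(U_b-U_{j_0}), \tag{7}$$

for $a\in I\setminus\{i_0\}$ and $b\in J\setminus\{j_0\}$. They form a singular matrix of order $k+1$. Only its $(i,i)$ entry involves a diagonal logit, and the cofactor of that entry is nonzero. So $\Theta_{ii}$ is a rational function of off-diagonal logits, regular at $\theta$, and we may work with full matrices.

Centering the rows and columns of $\Theta^{(1)}$ gives a rank-$k$ matrix whose column space is that of the centered $U$. Thus $U'=U$ after a reparametrization. Double centering then gives $\Lambda'=\Lambda$, and $\alpha'=\alpha$ follows.

In each layer, the derivative in a direction $(\dot\alpha,\dot U,\dot\Lambda)$ is

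$$\dot\alpha1^\top+1\dot\alpha^\top+\dot U\Lambda U^\top+U\Lambda\dot U^\top+U\dot\Lambda U^\top. \tag{8}$$

Suppose this vanishes in all layers. Project on the left onto $\operatorname{col}(1,U)^\perp$ and center on the right. This shows that the columns of $\dot U$ lie in $\operatorname{col}(1,U)$. After subtracting a direction tangent to (3), we have $\dot U=0$, and then $\dot\Lambda=0$ and $\dot\alpha=0$. ∎

**Lemma 2.** *Let $n\ge2k+3$ and $\rho\in[0,1]$, and let the $\Lambda^{(r)}$ be invertible and distinct. For almost every $(x_1,\dots,x_n)$, the Jacobian of $S$ with respect to all of $\theta$ has rank $\min(N,D)$.*

*Proof.* The upper bound follows from Lemma 1. For the lower bound, let $v_{e,r}=\nabla_\theta\Theta_e^{(r)}$, a vector of polynomials in $U$. For a set $F$ of pairs, let $\varphi(F)$ be the rank over $\mathbb R(U)$ of $\{v_{e,r}:e\in F,\ r\le R\}$.

By Lemma 1 there are $D$ independent vectors $v_{e,r}$. After a uniformly random relabeling of the nodes, on average $D|F|/N$ of them have their pair in $F$. Since $\varphi$ is invariant under relabeling, $\varphi(F)\ge D|F|/N$.

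Rado's theorem (Oxley, 2011, Section 11.2) states that the largest independent family using at most one vector from each pair has size $\min_F\{N-|F|+\varphi(F)\}$. This is at least $t=\min(N,D)$. So there are a set $F_0$ of $t$ pairs and a set of $t$ columns for which some minor $M_\ell(U)=\det(v_{e,\ell(e)})_{e\in F_0}$ is nonzero. Here $\ell$ assigns a layer to each pair in $F_0$.

Row $e$ of the Jacobian of $S$ is $\sum_rf_\rho'(\Theta_e^{(r)})v_{e,r}$. At $\rho=0$ and $\alpha=0$, its corresponding minor is

$$\sum_\ell M_\ell(U)\exp\Big(\sum_{\{i,j\}\in F_0}U_i^\top\Lambda^{(\ell(ij))}U_j\Big).$$

The exponents are distinct polynomials, so this sum is nonzero by (E).

For $\rho>0$, subtract $\tau$ from every degree parameter and use $e^{2\tau}f'_\rho(z-2\tau)\to e^z$ as $\tau\to\infty$. In all cases the minor is a nonzero analytic function of $(x_1,\dots,x_n)$. ∎

Let $\mathbb F$ be the fraction field of the complex-valued real-analytic functions on a ball. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. This is the $\mathbb F$-vector space generated by symbols $dg$, subject only to $\mathbb C$-linearity and the product rule. The span of $dg_1,\dots,dg_t$ has dimension equal to the transcendence degree of $\mathbb C(g_1,\dots,g_t)$.

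For a real analytic function $z$, put $\eta(z)=e^{-z}d(e^z)-dz\in\Omega$. The map $\eta$ is $\mathbb Q$-linear and vanishes on constants. The next lemma is the main step in Theorem 3 of Ax (1971), and we recall his proof.

**Lemma 3 (Ax).** *If $z_1,\dots,z_t$ are $\mathbb Q$-linearly independent modulo constants, then $\eta(z_1),\dots,\eta(z_t)$ are $\mathbb F$-linearly independent. In particular, $\mathbb C(z_1,\dots,z_t,e^{z_1},\dots,e^{z_t})$ has transcendence degree at least $t$.*

*Proof.* Each partial derivative $\partial$ acts on $\Omega$ by $g\,dh\mapsto(\partial g)\,dh+g\,d(\partial h)$, and this action annihilates every $\eta(z)$. A shortest relation $\sum_l c_l\eta(z_l)=0$, normalized to have one coefficient equal to 1, therefore has constant coefficients.

Write the $c_l$ as integer combinations of $\mathbb Q$-independent numbers $b_a$. The relation becomes $\sum_ab_a\,dG_a/G_a=dv$, where the $G_a$ are Laurent monomials in the $e^{z_l}$ and one of them, say $G_1$, is nonconstant.

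Extend $G_1$ to a transcendence basis of $\mathbb C(v,G_1,G_2,\dots)$. View this field as a one-variable function field over the field generated by the other basis elements. Taking residues at a zero of $G_1$ gives $\sum_ab_a\operatorname{ord}G_a=0$. This contradicts the independence of the $b_a$. ∎

**Lemma 4 (after Sontag, 2002).** *Let $M$ be an open set of dimension less than $s$. Let $F$ be analytic on $M\times\mathbb R^h$, with $F(\beta,\cdot)\not\equiv0$ for every $\beta\in M$. For almost every $(x_1,\dots,x_s)$, no $\beta$ satisfies $F(\beta,x_1)=\dots=F(\beta,x_s)=0$.*

*Proof.* The solutions $(\beta,x_1,\dots,x_s)$ form an analytic set whose fibers over $\beta$ have dimension at most $s(h-1)$. Its dimension is less than $sh$, so its projection to $\mathbb R^{sh}$ is null. ∎

## B. Proof of Theorem 1

By shifting $\alpha$ we may take $\rho=1$. By Lemma 2, the Jacobian of $S$ has rank $\min(N,D)$ almost everywhere, and this is its maximal rank.

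If $N<D$, the level set through almost every $\theta$ is locally a manifold of dimension $p-N>k(k+1)$. Equivalence classes have dimension at most $k(k+1)$, which proves (c).

If $N=D$, any $\theta'$ near $\theta$ can be reparametrized, while staying near $\theta$, so that $U_l'=U_l$ for $l\le k+1$. On this slice $S$ is an immersion at $\theta$ by Lemmas 1 and 2. This proves (b).

From now on, assume $N>D$.

**Step 1: A second solution extends to a neighborhood.** Let $\mathcal Z$ be the set where the rank is below $D$. By Sard's theorem, $S(\mathcal Z)$ has zero $D$-dimensional measure.

The complement of $\mathcal Z$ is covered by countably many open sets, each of which $S$ submerses onto a $D$-dimensional analytic submanifold of $\mathbb R^N$. For any two of these submanifolds, the common points near which they do not coincide have zero $D$-dimensional measure, by analyticity. Discard $\mathcal Z$ and all $\theta$ mapped into any of these exceptional sets. Also discard those $\theta$ that violate the hypotheses of Lemma 1. This removes a Lebesgue-null set.

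Take a remaining $\theta$ and any $\theta'$ with $S(\theta')=S(\theta)$. Near both points, $S$ is a submersion onto the same manifold. Hence there is an analytic diffeomorphism $\Phi$, from a ball around $\theta$ onto a neighborhood of $\theta'$, such that $\Phi(\theta)=\theta'$ and $S\circ\Phi=S$.

We now regard all quantities as functions of the variable $\vartheta$ in this ball. Put

$$z_{e,r}=\Theta_e^{(r)},\qquad w_{e,r}=\frac{e^{z_{e,r}}}{1+e^{z_{e,r}}},$$

and let primes denote composition with $\Phi$. For every pair $e$,

$$\prod_r(1+e^{z_{e,r}})=\prod_r(1+e^{z'_{e,r}}). \tag{9}$$

The $z_{e,r}$ are linearly independent modulo constants, because the monomial $U_{i1}\Lambda_{11}^{(r)}U_{j1}$ occurs in only one of them. The same holds for the $z'_{e,r}$, because $\Phi$ has open image.

**Step 2: A linear relation between the two solutions.** Call $\omega\in\mathbb F^N$ a *stress* if

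$$\sum_{e,r}\omega_ew_{e,r}v_{e,r}=0,$$

that is, if $\omega$ annihilates the Jacobian of $S$. Since $S\circ\Phi=S$ and the derivative of $\Phi$ is invertible, a stress also satisfies $\sum_{e,r}\omega_ew'_{e,r}v'_{e,r}=0$.

Put $y_{e,r}=\omega_ew_{e,r}$ and $y'_{e,r}=\omega_ew'_{e,r}$. The logits are polynomials in the parameters, so the chain rule applies to them in $\Omega$. Therefore

$$\sum_{e,r} y_{e,r}\,dz_{e,r}=0=\sum_{e,r} y'_{e,r}\,dz'_{e,r}.$$

Take the logarithmic differential of (9) in $\Omega$, multiply by $\omega_e$, and sum over $e$. Subtracting the last display gives

$$\sum_{e,r} y_{e,r}\,\eta(z_{e,r})=\sum_{e,r} y'_{e,r}\,\eta(z'_{e,r}).$$

Extend the $z'_{e,r}$ to a $\mathbb Q$-basis, modulo constants, of the span of all the $z_{e,r}$ and $z'_{e,r}$. By Lemma 3 we may compare coefficients. This gives $y'=Ly$ for a constant rational matrix $L$ that does not depend on $\omega$.

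Equation (9) says that $\prod_r(1-w_{e,r})=\prod_r(1-w'_{e,r})$. Multiplying by $\omega_e^R$, we find that every stress satisfies

$$\prod_r(\omega_e-y_{e,r})=\prod_r\{\omega_e-(Ly)_{e,r}\}. \tag{10}$$

**Step 3: The logits agree on each pair, up to order.** By (E), the $e^{z_{e,r}}$ are algebraically independent over $\mathbb C(\vartheta)$. Hence so are the $w_{e,r}$.

The Jacobian of $S$ has entries in $\mathbb F_0=\mathbb C(\vartheta,w)$ and rank $D<N$. It therefore has a nonzero stress in $\mathbb F_0^N$. Fix a pair $e$. By relabeling nodes, we obtain such a stress with $\omega_e\ne0$.

For $t\in\mathbb C\setminus\{0\}$, let $\psi$ be the automorphism of $\mathbb F_0$ that multiplies $w_{e,1},\dots,w_{e,R}$ by $t$ and fixes all other generators. Let $\widetilde\omega$ be $\psi(\omega)$ with its $e$th coordinate multiplied by $t$. The array associated with $\widetilde\omega$ is $\widetilde y=\psi(y)$. Since $\psi$ fixes all the gradients $v$, the vector $\widetilde\omega$ is again a stress.

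Apply (10) to $\widetilde\omega$, and then apply $\psi^{-1}$. The result is

$$\prod_r(t\omega_e-y_{e,r})=\prod_r(t\omega_e-y'_{e,r})\qquad\text{for all }t\ne0.$$

These polynomials in $t$ have the same roots, so $(w'_{e,r})_r$ is a permutation of $(w_{e,r})_r$. Thus $z'_{e,r}=z_{e,\pi_e(r)}$ throughout the ball, for some permutation $\pi_e$.

**Step 4: The order is the same for all pairs.** Fix a node $i$ and layers $r,s$. Let $T=\{j\ne i:\pi_{ij}(s)=r\}$.

Differentiate $z'_{e,s}=z_{e,\pi_e(s)}$ with respect to $\alpha_i^{(r)}$. This shows that, at every point of the open image of $\Phi$, the indicator of the pairs $\{i,j\}$ with $j\in T$ is the off-diagonal part of a matrix of the form (8).

Suppose that $T$ is neither empty nor the set of all other nodes. Choose disjoint sets $I\ni i$ and $J$, each of size $k+2$, such that the indicator $1_T$ is nonconstant on $J$. For $U$ in general position, take nonzero vectors $a$ and $b$ supported on $I$ and $J$ and orthogonal to $\operatorname{col}(1,U)$. Then $a_i\ne0$.

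Multiplying (8) by $a^\top$ on the left and $b$ on the right gives zero, and the product involves only off-diagonal entries. Hence $a_i\sum_{j\in T}b_j=0$. It follows that the square matrix $(1,U,1_T)$, restricted to the rows in $J$, is singular for an open set of $U$. But its determinant is a nonzero polynomial in $U$, because $1$ and $1_T$ are independent on $J$. This is a contradiction.

Thus $\pi_{ij}$ does not depend on $j$, for any $i$, and so all the $\pi_e$ coincide. Lemma 1 now shows that $\theta'$ is equivalent to $\theta$. ∎

## C. A Fixed Number of Nodes Determines the Layers

Theorem 1 excludes a null set of connection matrices and does not cover the sparse limit $\rho=0$. The next lemma handles both, at the cost of using more nodes.

**Lemma 5.** *Fix $\bar k\ge k$, and let $m$ be sufficiently large in terms of $R$ and $\bar k$. Let $\rho\in[0,1]$, and let the $\Lambda^{(r)}$ be invertible and distinct. For almost every $x=(x_1,\dots,x_m)$, the following hold in the model on $m$ nodes.*

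*(i) If a parameter $\theta'$ with $R'\le R$ layers and dimension $k'\le\bar k$ gives the same $S$ as $(x,\Lambda)$, then $R'=R$ and $k'\ge k$. If also $k'=k$, then $\theta'$ is equivalent to $(x,\Lambda)$.*

*(ii) The kernel of the Jacobian of $S$ at $(x,\Lambda)$ is the tangent space to the reparametrizations.*

*(iii) The map $\xi\mapsto(K(\xi,x_l;\Lambda))_{l\le m}$ is an injective immersion of $\mathbb R^{R+k}$.*

*Proof.* Part (ii) follows from Lemmas 1 and 2.

Put $s=2R(k+1)+1$. For $b_r\in\mathbb R$ and $c_r\in\mathbb R^k$, consider the function

$$F_{b,c}(\alpha,u)=\sum_rf_\rho(\alpha^{(r)}+b_r+c_r^\top u).$$

Its derivative in $\alpha^{(r)}$ determines $(b_r,c_r)$, because $f_\rho'$ is injective. Apply Lemma 4 to differences of two such functions. For almost every $x$ and every set $J$ of $s$ nodes,

$$(b,c)\mapsto(F_{b,c}(x_j))_{j\in J}\quad\text{is injective.} \tag{11}$$

This gives injectivity in (iii). Since $f_\rho''>0$, the same differentiation shows that no nonzero directional derivative in $\xi$ of $K(\xi,\cdot\,;\Lambda)$ vanishes identically. Lemma 4, with $\beta$ consisting of $\xi$ and the direction, then gives the immersion property.

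It remains to prove (i).

**Step 1: Reduction to analytic families.** The solutions $(x,\theta')$ form an analytic set, and hence a countable union of analytic manifolds. By Sard's theorem, almost every $x$ is a regular value of the projection from each of them. Any solution over such an $x$ extends to an analytic family $\theta'(\cdot)$ of solutions on a ball around $x$. We study one such family, and we denote its logits by $\Theta'$.

**Step 2: Most pairs allow a deformation.** Let $V$ be the $\mathbb Q$-span, modulo constants, of the functions $\alpha_i^{(r)}$, $\Theta_e^{(r)}$ and $\Theta_e'^{(r)}$. Let $V_e\subset V$ be spanned by both sets of logits of the pair $e$.

For a subspace $W\subset V$, let $E(W)$ be the field generated over $\mathbb C$ by the exponentials of its elements. Define

$$\delta(W)=\dim W-\operatorname{trdeg}E(W).$$

This is a nonnegative integer, and it is nondecreasing in $W$. All elements of $V$ are polynomials in the $O(m)$ coordinates of $x$ and $\theta'$. Lemma 3 therefore gives $\delta(V)=O(m)$, with a constant depending only on $R$ and $\bar k$.

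Start from the span of the $\alpha_i^{(r)}$, and add a space $V_e$ whenever doing so increases $\delta$. The process stops after $O(m)$ steps, at a subspace $W$ with

$$\dim W=O(m),\qquad\delta(W+V_e)=\delta(W)\quad\text{for every }e.$$

Choose a $\mathbb Q$-linear map $g:V\to\mathbb R$ with kernel $W$. Fix a pair $e$. Choose a basis $z_1,\dots,z_h$ of $V_e$ modulo $W$ in which the logits of $e$ have integer coordinates. Because $\delta(W+V_e)=\delta(W)$, the $e^{z_l}$ are algebraically independent over $E(W)$.

The equality of the two values of $S_e$ is thus a formal identity between Laurent polynomials in the $e^{z_l}$ over $E(W)$. It remains true when each $e^{z_l}$ is multiplied by $e^{tg(z_l)}$. Write $g_r=g(\Theta_e^{(r)})$ and $g'_r=g(\Theta_e'^{(r)})$. For $\rho>0$ and all $t\in\mathbb C$, we obtain

$$\prod_{r\le R}\big(1+\rho e^{\Theta_e^{(r)}+tg_r}\big)=\prod_{r\le R'}\big(1+\rho e^{\Theta_e'^{(r)}+tg_r'}\big). \tag{12}$$

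For $\rho=0$, the identity is $\sum_re^{\Theta_e^{(r)}+tg_r}=\sum_re^{\Theta_e'^{(r)}+tg'_r}$.

Call $e=\{i,j\}$ *good* if the $\mathbb Q$-span of $\{U_i^\top\Lambda^{(r)}U_j\}_{r\le R}$ meets $W$ only in zero. These spans are linearly independent across pairs, so all but at most $\dim W=O(m)$ pairs are good. For a good pair, $g_1,\dots,g_R$ are distinct and nonzero, because the $\Lambda^{(r)}$ are.

**Step 3: Logits agree on good pairs, up to order.** For $\rho=0$, linear independence of exponentials in $t$ shows that $R'=R$ and that the two lists of logits agree up to order.

For $\rho>0$, put $u_r=\Theta_e^{(r)}+\log\rho$, and define $u_r'$ similarly. At almost every point of the ball, the ratios $u_r/g_r$ are distinct and no nonempty subset of the $u_r$ sums to zero.

The $r$th factor on the left of (12) has its zeros on the line $\operatorname{Re}t=-u_r/g_r$, spaced $2\pi/|g_r|$ apart. Each factor on the right has zeros on at most one vertical line. Hence $R'=R$ and, after reordering, $(u_r',g_r')=\pm(u_r,g_r)$.

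Since $1+e^{-u}=e^{-u}(1+e^u)$, setting $t=0$ shows that the $u_r$ carrying a minus sign sum to zero. So there are no minus signs.

**Step 4: Extension to all pairs.** Fix a point of the ball at which Step 3, (11) and general position all hold. One permutation occurs on at least a fraction $1/R!$ of the good pairs. Relabel the layers of $\theta'$ to make it the identity.

A graph on $m$ nodes with no complete bipartite subgraph $K_{s,s}$ has $O(m^{2-1/s})$ edges (Kővári et al., 1954). For large $m$, there are therefore disjoint sets $I,J$ of size $s$ such that $\Theta'=\Theta$ on $I\times J$. The double differences (7) on this block have rank $k$, so $k'\ge k$.

Suppose $k'=k$. Then the vectors $\Lambda'^{(1)}(U'_a-U'_{i_0})$, $a\in I$, span $\mathbb R^k$. By (7), $U'_j$ is an affine function of $U_j$ on $J$. Since $\Theta'_{i_0j}=\Theta_{i_0j}$, so is each difference $\alpha_j'^{(r)}-\alpha_j^{(r)}$.

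Consequently, for any $i\notin J$, both $\Theta_{ij}^{(r)}$ and $\Theta_{ij}'^{(r)}$ have the form $\alpha_j^{(r)}+b_r+c_r^\top U_j$ for $j\in J$. By (11), they are equal.

We have shown that agreement on $I\times J$ implies agreement between $J$ and its whole complement. Apply this to every $s$-set disjoint from $J$, and then once more. For $m\ge3s$ this reaches every $s$-set, and hence every pair.

The logits thus agree up to one permutation almost everywhere in the ball. By continuity, they also do so at its center. Lemma 1 completes the proof. ∎

## D. Proof of Theorem 2

The possible values of $\rho\in[0,1]$, of $\Lambda_\star$ and of the center of the ball in C1 form a compact set. It suffices to prove the theorem uniformly near one such value $(\rho^\circ,\Lambda^\circ,o)$.

Choose distinct points $x_1^\circ,\dots,x_m^\circ$ within $\kappa/2$ of $o$ that satisfy Lemma 5 and have latent vectors in general position. We first prove two claims for $(\rho,x,\Lambda)$ in a small neighborhood of $(\rho^\circ,x^\circ,\Lambda^\circ)$.

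**Claim A.** *There is $\varepsilon_0>0$ with the following property. Let $\theta'$ be an $m$-node parameter with entries in $[-B,B]$ whose values $(K_e)$ are at distance $\varepsilon\le\varepsilon_0$ from those of $(x,\Lambda)$. Then a permutation and a reparametrization with $\|G\|,\|G^{-1}\|,|b|\le C$ bring $\theta'$ within $C\varepsilon$ of $(x,\Lambda)$.*

If not, there are counterexamples with $(\rho,x,\Lambda)\to(\rho^\circ,x^\circ,\Lambda^\circ)$, $\varepsilon\to0$ and $C\to\infty$. Along a subsequence, $\theta'$ converges. By Lemma 5(i), its limit is equivalent to $(x^\circ,\Lambda^\circ)$.

Apply the corresponding permutation to each late term, followed by the unique reparametrization that sends $U_l'$ to $U_l$ for $l\le k+1$. These reparametrizations converge, and the transformed parameters $\theta''$ converge to $(x^\circ,\Lambda^\circ)$.

The differences $\theta''-(x,\Lambda)$ lie in the subspace where the first $k+1$ latent vectors vanish. By Lemma 5(ii), the limiting Jacobian is injective on this subspace. Continuity of the Jacobian gives $|\theta''-(x,\Lambda)|=O(\varepsilon)$, a contradiction.

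**Claim B.** *Fix a cube $Q\subset\mathbb R^{R+k}$. After shrinking the neighborhood, all $\xi,\xi'\in Q$ satisfy*

$$|\xi-\xi'|^2\le C\sum_l\{K(\xi,x_l;\Lambda)-K(\xi',x_l;\Lambda)\}^2.$$

Again take a convergent sequence of counterexamples. If $\xi$ and $\xi'$ have different limits, the injectivity in Lemma 5(iii) fails. If they have the same limit, the immersion property fails.

We take $Q$ large enough to contain $[-B,B]^{R+k}$ and its images under the transformations in Claim A.

**Choice of anchors.** Take small disjoint balls around the $x_l^\circ$ on which both claims apply. By C1 and Chernoff's bound, each ball contains at least $cn$ of the $x_{\star i}$, with probability at least $1-Ce^{-cn}$. We work on this event from now on.

Draw $i_l$ uniformly from the nodes in the $l$th ball, independently over $l$. Taking expectations shows that, for every $n\times n$ matrix $\Delta$, some choice of these anchors satisfies

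$$n^2\sum_{l\ne l'}\Delta_{i_l,i_{l'}}^2+n\sum_{i=1}^n\sum_{l}\Delta_{i,i_l}^2\le C\|\Delta\|_F^2. \tag{13}$$

**Proof of (4).** Use (13) with $\Delta=K(\theta)-K(\theta_\star)$. The discrepancy among the anchors is $\varepsilon\le C\|\Delta\|_F/n$.

If $\varepsilon>\varepsilon_0$, then $\|\Delta\|_F\ge cn$. In this case (4) holds with $\widetilde\theta=\theta$, because $\operatorname{dist}\le Cn$ on $\mathcal F$.

Otherwise, apply the transformation of Claim A to all of $\theta$, and call the result $\widetilde\theta$. Its anchors and connection matrices are within $C\varepsilon$ of the truth. Claim B and the Lipschitz continuity of $K$ give, for every node $i$,

$$|\widetilde x_i-x_{\star i}|^2\le C\sum_l\Delta_{i,i_l}^2+C\varepsilon^2.$$

Summing over $i$ and using (13) proves (4).

**Proof of (5).** Let $H(\xi,\zeta;\Lambda,\rho)$ be any smooth function, and let $H(\theta)$ be the matrix with entries $H(x_i,x_j;\Lambda,\rho)$. We claim that, for parameters with bounded entries,

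$$\|H(\theta)\|_*\le Cn,\qquad\|H(\theta)-H(\theta')\|_*\le C\operatorname{dist}(\theta,\theta'). \tag{14}$$

Multiply $H$ by a smooth cutoff and expand it in a Fourier series $\sum_{a,b}h_{ab}(\Lambda,\rho)\chi_a(\xi)\chi_b(\zeta)$. The coefficients and their $\Lambda$-derivatives decay faster than any power of $|a|+|b|$, uniformly in $\rho$ and bounded $\Lambda$.

Each term gives a rank-one matrix. The vector $(\chi_a(x_i))_i$ has norm $\sqrt n$, and it changes by at most $C|a|(\sum_i|x_i-x_i'|^2)^{1/2}$ when $\theta$ is replaced by $\theta'$. Summing over $a$ and $b$ proves (14).

Applying (14) to $K$ at $\widetilde\theta$ and $\theta_\star$, and then using (4), gives (5). ∎

## E. Proofs of Theorem 3 and Corollary 1

Write $K_\star=K(\theta_\star)$ and $\Xi=Y-K_\star$. We condition on node parameters in the event of Section D.

**The noise.** Let $d_0=n\max_{i\ne j}\bar P_{ij}\le\bar Kn\rho$. Theorem 1.1 of Le et al. (2017) gives the following with probability at least $1-1/n$. If the edges at any set of at most $10n/d_0$ nodes are removed, leaving maximum degree $d'$, the resulting adjacency matrix is within $C(\sqrt{d_0}+\sqrt{d'})$ of $\mathbb E\bar A$ in operator norm.

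A set of $s>10n/d_0$ nodes with degrees above $15d_0$ meets more than $7.5sd_0$ edges, while the expected number is at most $sd_0$. By Chernoff's bound and a union bound, such a set exists with probability at most $2^ne^{-75n}$. So the theorem applies to our trimming. The diagonal of $K_\star$ has bounded operator norm. Hence, with probability at least $1-C/n$,

$$\|\Xi\|\le C\sqrt{n/\rho}. \tag{15}$$

**Steps 2 and 3 of the algorithm.** Given $Z$, choose anchors satisfying (13) for $\Delta=Z-K_\star$. Consider the candidate $\theta^\dagger$ in which the $\zeta_l$ and $\Lambda$ are the grid points nearest to the true anchor parameters and connection matrices.

Compare the minimizer $x_i^\dagger$ with the grid point nearest to $x_{\star i}$. Claim B gives

$$|x_i^\dagger-x_{\star i}|^2\le C\sum_l\Delta_{i,i_l}^2+Cn^{-2}.$$

By (13) and (14), $\|K(\theta^\dagger)-K_\star\|_F\le C(\|\Delta\|_F+1)$. The selected candidate is at least as close to $Z$ as this one. Therefore

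$$\|K(\theta_{t+1})-K_\star\|_F\le C_1(\|Z-K_\star\|_F+1), \tag{16}$$

where $C_1$ does not depend on $q$.

**Step 1 of the algorithm.** Put $M=K_\star-K(\theta_t)$, $M_q=\mathrm{SVD}_q(M)$ and $\widehat M=\mathrm{SVD}_q(M+\Xi)$. Then $Z-K_\star=\widehat M-M$.

The $(q+1)$th singular value of $M$ is at most $\|M\|_*/q$. Together with Weyl's inequality, this gives

$$\|M-M_q\|_F\le\|M\|_*/\sqrt q,\qquad\|\widehat M-M_q\|\le2(\|M\|_*/q+\|\Xi\|).$$

The matrix $\widehat M-M_q$ has rank at most $2q$, and $\|M\|_*\le C_2\|M\|_F$ by (5). Hence

$$\|Z-K_\star\|_F\le\frac{4C_2}{\sqrt q}\|M\|_F+3\sqrt q\,\|\Xi\|.$$

Take $q\ge(8C_1C_2)^2$. With (16), this yields

$$\|K(\theta_{t+1})-K_\star\|_F\le\tfrac12\|K(\theta_t)-K_\star\|_F+C(\|\Xi\|+1).$$

The initial error is at most $Cn$. After $\lceil\log_2n\rceil$ iterations, (15) therefore gives

$$\|K(\widehat\theta)-K_\star\|_F^2\le Cn/\rho. \tag{17}$$

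The parameter bound follows from (4). The logits are Lipschitz on bounded sets and invariant under reparametrization, so (6) follows as well.

**The maximum likelihood estimator.** Let $\widehat\theta$ now denote this estimator, and put $\Delta=K(\widehat\theta)-K_\star$. By (2),

$$\Psi_{ij}=\operatorname{logit}\bar P_{ij}-\log\rho=\log\frac{\prod_r(1+\rho e^{\Theta^{(r)}_{ij}})-1}{\rho}$$

is smooth up to $\rho=0$. Since $\widehat\theta$ has likelihood at least that of $\theta_\star$,

$$\sum_{i<j}\mathrm{KL}\big\{\bar P_{ij}(\theta_\star),\bar P_{ij}(\widehat\theta)\big\}\le\|\bar A-\mathbb E\bar A\|\,\|\Psi(\widehat\theta)-\Psi(\theta_\star)\|_*.$$

Bernoulli laws satisfy $\mathrm{KL}(a,b)\ge(a-b)^2/\{2\max(a,b)\}$. So the left side is at least $c\rho(\|\Delta\|_F^2-Cn)$, where the term $Cn$ accounts for the diagonal.

For $n\rho\ge\log n$, Theorem 5.2 of Lei & Rinaldo (2015) gives $\|\bar A-\mathbb E\bar A\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$. By (14) and (4), the right side is then at most $C\sqrt{n\rho}\,\|\Delta\|_F$. Solving the quadratic inequality gives (17), and Theorem 3 follows. ∎

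**Proof of Corollary 1.** For the true pair $(R,k)$, (15) and (17) give $\|Y-K(\widehat\theta)\|\le Cn(n\rho)^{-1/2}$. This pair is therefore accepted with probability tending to one.

Now let $(R',k')$ be lexicographically smaller. By Lemma 5(i) and compactness, every parameter of that size with entries in $[-B,B]$ has discrepancy at least $c$ among the anchors, once the neighborhoods in Section D are small enough. By (13), every such parameter $\theta'$ satisfies $\|K(\theta')-K_\star\|_F\ge cn$. Then (14) gives

$$\|K(\theta')-K_\star\|\ge\frac{\|K(\theta')-K_\star\|_F^2}{\|K(\theta')-K_\star\|_*}\ge cn.$$

By (15), all such pairs are rejected with probability tending to one. ∎
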